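# Optimal Stochastic Bilevel Optimization with a Nearly Interpolating Nonconvex Lower Level

Claude

*Autonomous unpublished manuscript*

## Abstract

The Polyak–Łojasiewicz (PL) condition entered bilevel optimization as a model of over-parameterized training. Such training also fits the data almost exactly, but existing bilevel rates gain nothing from this, because the sampled Hessians remain noisy. We determine what a near-exact fit is worth.

Suppose the lower level is PL, its samples are smooth and nonnegative, and its optimal loss is at most $\varrho$. Let $D$ be the dimension of the set of pairs $(x,y)$ in which $y$ is a lower-level minimizer. We give a momentum method that finds an $\epsilon$-stationary point with
$$\tilde O\big(\epsilon^{-2}+\min\{1,(D\varrho)^{1/4}\}\,\epsilon^{-3}\big)$$
lower-level oracle calls. Singular Hessians and non-unique minimizers are allowed. In high dimension we prove a matching lower bound for all randomized algorithms, even those that reuse samples.

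Thus exact interpolation improves the best known rate $\tilde O(\epsilon^{-3})$ to the deterministic rate $\tilde O(\epsilon^{-2})$, and one gradient per sample suffices for this. A training loss as small as $1/D$ can already remove the whole gain.

## 1 Introduction

Bilevel optimization describes learning tasks in which one objective is evaluated at a minimizer of another, as in hyperparameter learning and meta learning. We study the stochastic problem
$$
\begin{aligned}
\min_{x\in\mathbb R^d,\ y\in\mathbb R^p}\ \ & f(x,y)=\mathbb E_\xi[f(x,y;\xi)] &&\text{(Upper-Level)}\\
\text{s.t.}\ \ & y\in S(x)=\arg\min_{y'}g(x,y'),\quad g=\mathbb E_\zeta[g(\cdot\,;\zeta)], &&\text{(Lower-Level)}
\end{aligned}\tag{1}
$$
where both levels may be nonconvex and $g(x,\cdot)$ is PL. The lower level *interpolates* if every sampled gradient $\nabla_yg(x,y;\zeta)$ vanishes on $S(x)$. Here are two examples.

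**1) Consistent PL game.** Let $g(x,y;\zeta)=\frac12\langle a_\zeta,y-Wx\rangle^2$ with bounded random features $a_\zeta$, whose second-moment matrix may be singular. Every sample is minimized on $S(x)$. The sampled Hessian $a_\zeta a_\zeta^\top$ is nevertheless a poor estimate of its mean.

**2) Few-shot meta learning.** A linear head $y$ is trained by least squares on features produced by $x$. If the features of the few training examples are linearly independent, the head fits them exactly, and $S(x)$ is an affine space.

**Table 1.** Lower-level oracle calls needed for $\epsilon$-stationarity. SC means strongly convex. The number $\nu\in[0,1]$ is defined in (2) and vanishes under interpolation.

| Reference | Lower level | Noise assumption | Complexity |
|---|---|---|---|
| SUSTAIN, MRBO [15, 22] | SC | gradients and Hessians, everywhere | $\tilde O(\epsilon^{-3})$ |
| VR-MSGBiO [12] | PL, nonsingular at the minimizer | gradients and Hessians, everywhere | $\tilde O(\epsilon^{-3})$ |
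| F²BSA [6], one gradient per sample | PL penalty function | gradients, everywhere | $\tilde O(\epsilon^{-6})$ |
| **Theorem 1** | PL | gradients, at minimizers | $\tilde O(\epsilon^{-2}+\nu\epsilon^{-3})$ |
| **Theorem 2**, one gradient per sample | PL | gradients exact at minimizers | $\tilde O(\epsilon^{-2})$ |
| **Theorem 3** | even SC | gradients, at minimizers | $\Omega(\epsilon^{-2}+\nu\epsilon^{-3})$ |

Related work falls into two groups. The first studies **general noise**. Variance reduction gives $\tilde O(\epsilon^{-3})$ for a strongly convex lower level [15, 22]. Huang [12] gave this rate for a PL lower level, asking for a nonsingular Hessian and bounded derivatives only at the minimizer. Singular Hessians have been treated under a global spectral gap [8, 21], under a PL condition on a penalty function [6], and by sampling the solution set [16]. With only bounded-variance gradients, $\Omega(\epsilon^{-6})$ calls are necessary [11]. The variance parameter in the $\tilde O(\epsilon^{-3})$ bounds includes the Hessian noise, so their order does not improve in the examples above.

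The second group studies **noise at the solution**, mostly in single-level problems [2, 18]. Under interpolation, SGD converges linearly on PL functions [3]. Closest to our work, Iutzeler, Pauwels and Vaiter [13] showed that the parameter derivatives of SGD also converge linearly on interpolating strongly convex problems. They do not determine the complexity of the bilevel problem. We therefore ask:

> **How does the complexity of stochastic bilevel optimization depend on how well the lower level fits its data?**

Our contributions are as follows.

1. We identify the part of the Hessian noise that matters, and bound it by the gradient noise at the minimizers (Lemma 2).
2. We give a method, RP-MSGBiO, that pays only for this part. It needs $\tilde O(\epsilon^{-2}+\nu\epsilon^{-3})$ lower-level calls, with no nonsingularity or spectral gap assumption (Theorem 1).
3. At zero training loss we obtain $\tilde O(\epsilon^{-2})$ without Hessians and without evaluating any sample twice (Theorem 2).
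4. We prove a matching lower bound, including the fourth root of the dimension (Theorem 3).

### Notations

The norm $\|\cdot\|$ is Euclidean or spectral, $B^+$ is the pseudoinverse, and $\Pi_L$ projects onto the centered ball of radius $L$. We write $z=(x,y)$, $g_y=\nabla_yg$, and
$$G(x)=\min_yg(x,y),\qquad Q(z)=g(z)-G(x),\qquad \mathcal M=\{(x,y):y\in S(x)\}.$$
The Jacobian of $g_y$ is $A=[J,H]$, where $J=\nabla^2_{yx}g$ and $H=\nabla^2_{yy}g$. Its sampled version is $A_\zeta$. For $m\in\mathcal M$, let $P_m$ be the orthogonal projector onto $\ker A(m)$.

Let $m(z)=(x,\bar y)$, where $\bar y$ is a measurably chosen nearest point of $S(x)$ to $y$, and let $\delta(z)=\|z-m(z)\|$. Throughout, $\epsilon\le1/e$ and $\Lambda=\log(1/\epsilon)$. The symbols $C$, $O(\cdot)$ and $\lesssim$ hide constants that depend only on $\mu$ and $L$ below, and $\tilde O(\cdot)$ also hides logarithms.

## 2 Preliminaries

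### 2.1 Assumptions

Fix $0<\mu\le L$.

**Assumption 1.** Every $S(x)$ is nonempty, and $\|g_y(z)\|^2\ge2\mu Q(z)$ for all $z$.

**Assumption 2.** For all $\xi$ and $\zeta$, the maps $\nabla f(\cdot\,;\xi)$, $\nabla g(\cdot\,;\zeta)$ and $A_\zeta$ are $L$-Lipschitz. They are unbiased for $\nabla f$, $\nabla g$ and $A$. Moreover, $\|\nabla f\|\le L$ and $\inf_{\mathcal M}f>-\infty$.

**Assumption 3.** At every $m\in\mathcal M$,
$$\mathbb E\|g_y(m;\zeta)\|^2\le\sigma^2,\qquad \sup_\zeta\|g_y(m;\zeta)\|\le\sigma_\infty,\qquad \mathbb E\|\nabla f(m;\xi)-\nabla f(m)\|^2\le\sigma_f^2 .$$
Here $\sigma,\sigma_f\le1$ and $\sigma\le\sigma_\infty$. The value $\sigma_\infty=\infty$ is allowed.

The sample smoothness in Assumption 2 is the one used for VR-MSGBiO in [12]. Unlike [12], we take $x$ unconstrained and bound all of $\nabla f$. Assumption 3 carries that paper's idea of assumptions at the minimizer over to the noise. The Hessian noise may be of order $L$.

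Let $D$ be an upper bound on $d+\dim\ker H(m)$ over $\mathcal M$. The effective noise level is
$$\nu=\min\big\{1,\ \sigma_\infty^{1/2},\ D^{1/4}\sigma^{1/2}\big\}.\tag{2}$$

By Assumption 1, the constraint in (1) is $g_y(z)=0$. Its KKT residual at $m\in\mathcal M$ is the norm of
$$\mathcal G(m)=P_m\nabla f(m),\qquad\text{since}\qquad\|\mathcal G(m)\|=\min_v\|\nabla f(m)-A(m)^\top v\|.$$

**Definition 1.** A random point $z$ is *$\epsilon$-stationary* if $\mathbb E\big[\delta(z)+\|\mathcal G(m(z))\|\big]\le\epsilon$.

An oracle call evaluates one sampled gradient, or one product of $A_\zeta$ or $A_\zeta^\top$ with a vector. For the initial point $z_1$ we put $\Delta=1+f(m(z_1))-\inf_{\mathcal M}f+Q(z_1)$.

### 2.2 Useful Lemmas

All proofs are in the Appendix. On $\mathcal M$, define $R=(R_x,R_y)=\nabla f-A^\top H^+\nabla_yf$.

**Lemma 1.** Let $m=m(z)$ and $\delta=\delta(z)$, and evaluate $A,J,H,R,\mathcal G$ at $m$.

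1. $\mu\delta\le\|g_y(z)\|$ and $\frac\mu2\delta^2\le Q(z)\le\frac L2\delta^2$.
2. $\operatorname{range}A=\operatorname{range}H$, and the nonzero singular values of both matrices are at least $\mu$. Also $z-m\in\{0\}\times\operatorname{range}H$.
3. $\|\mathcal G\|\le\|R\|\le(1+L/\mu)\|\mathcal G\|$.

If the minimizer $y^*(x)$ is unique and $H$ is nonsingular, then $R=(\nabla F(x),0)$ with $F(x)=f(x,y^*(x))$. In that case $\|\mathcal G\|$ is the usual hyper-gradient norm, up to a constant.

The next lemma says that sampled Jacobians nearly annihilate the tangent space of $\mathcal M$. It is a Landau–Kolmogorov inequality on this manifold: a smooth function with small values has small derivatives.

**Lemma 2.** For $m\in\mathcal M$ and fixed vectors $u,v$,
$$\mathbb E\|A_\zeta(m)P_mu\|^2\lesssim\nu^2\|u\|^2,\qquad \mathbb E\|P_mA_\zeta(m)^\top v\|^2\lesssim\nu^2\|v\|^2 .$$

The usual hyper-gradient estimator does not exploit this. Take $g(z;\zeta)=\frac{a_\zeta}2(y-x)^2$ and $f=y$. Even with the exact minimizer and the exact inverse Hessian, it returns $a_\zeta/\mathbb Ea_\zeta$, whose variance is constant. The noise cancels if the Jacobian and the Hessian come from the same samples, as they do in [12]. We obtain such a cancellation in general, using only vectors, from the random projection
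$$\hat P(z)=\prod_{j=1}^K\big(I-\tau A_{\zeta_j}(z)^\top A_{\zeta_j'}(z)\big),\qquad \tau=\frac{\mu^2}{4L^4\Lambda},\quad K=\Big\lceil\frac{4\Lambda}{\tau\mu^2}\Big\rceil,\tag{3}$$
where all $2K$ samples are independent. This is a variant of the randomized orthogonal projection of Zouzias and Freris [24]. Applying it to a vector takes $O(\Lambda^2)$ calls.

**Lemma 3.** For all $z,z'$, all $m\in\mathcal M$ and every fixed unit vector $u$:

1. $\mathbb E\|\hat P(z)u\|^2\lesssim1$.
2. With common samples, $\mathbb E\|\hat P(z)u-\hat P(z')u\|^2\lesssim\Lambda^2\|z-z'\|^2$.
3. $\|\mathbb E\hat P(m)u-P_mu\|\le\epsilon$ and $\mathbb E\|\hat P(m)u-P_mu\|^2\lesssim\nu^2+\epsilon^2$.

## 3 Random-Projection Momentum Method

### 3.1 Method

Algorithm 1 applies the STORM recursion [7] to three quantities: the upper-level gradient, the lower-level gradient and the projected gradient. A batch in place of a sample denotes an average. The terms involving time $t-1$ are omitted when $t=1$.

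**Algorithm 1 (RP-MSGBiO).** For $t=1,\dots,T$:

1. Draw a batch $\mathcal B_t^f$ of $b_f$ upper-level samples and a batch $\mathcal B_t$ of $b$ lower-level samples. Let $\hat P_t$ be the average of $b$ fresh independent copies of (3).
2. $u_t=\nabla f(z_t;\mathcal B^f_t)+(1-\beta)\big(u_{t-1}-\nabla f(z_{t-1};\mathcal B^f_t)\big)$ and $\bar u_t=\Pi_L[u_t]$.
3. $v_t=g_y(z_t;\mathcal B_t)+(1-\alpha)\big(v_{t-1}-g_y(z_{t-1};\mathcal B_t)\big)$.
4. $w_t=\hat P_t(z_t)\bar u_t+(1-\alpha)\big(w_{t-1}-\hat P_t(z_{t-1})\bar u_{t-1}\big)$.
5. $z_{t+1}=z_t-\gamma w_t-(0,\lambda v_t)$, where $\lambda=1/L$.

Output one of $z_1,\dots,z_T$ uniformly at random.

### 3.2 Convergence Results

We use the Lyapunov function $\Phi(z)=f(m(z))+C_1Q(z)$, for a large enough constant $C_1$.

**Lemma 4.** There is a constant $\gamma_0>0$ with the following property. Let $0\le\gamma\le\gamma_0$ and $z'=z-\gamma w-(0,\lambda v)$, and put $e=v-g_y(z)$. With $\mathcal G$ and $R$ evaluated at $m(z)$,
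$$Q(z')\le(1-\tfrac{\lambda\mu}2)Q(z)+C\big(\gamma^2\|w\|^2+\|e\|^2\big),\tag{4}$$
$$\Phi(z')-\Phi(z)\le-\tfrac34\gamma\|\mathcal G\|^2-\delta(z)^2+C\gamma\|w-\mathcal G\|^2+C\|e\|^2-\lambda\langle R_y,e\rangle.\tag{5}$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $\gamma_0$ be small enough. Set
$$\gamma=\frac{\gamma_0}{\Lambda^2},\qquad \alpha=\min\Big\{1,\frac\epsilon\nu\Big\},\qquad\beta=\min\Big\{1,\frac\epsilon{\sigma_f}\Big\},$$
$$b=\Big\lceil\frac1{\alpha\gamma^2}\Big\rceil,\qquad b_f=\Big\lceil\frac1{\beta\gamma^2}\Big\rceil,\qquad T=\Big\lceil\frac{\Delta}{\gamma\epsilon^2}\Big\rceil,$$
with $\epsilon/0=\infty$. The output of Algorithm 1 is $O(\epsilon)$-stationary. The numbers of lower-level and upper-level calls are, respectively,
$$\tilde O\big(\Delta(\epsilon^{-2}+\nu\epsilon^{-3})\big)\qquad\text{and}\qquad\tilde O\big(\Delta(\epsilon^{-2}+\sigma_f\epsilon^{-3})\big).$$

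**Remark 1.** Since $\nu\le1$, the rate is never worse than $\tilde O(\epsilon^{-3})$. The dimension enters only through $\nu$. The products with $A_\zeta$ and $A_\zeta^\top$ can be replaced by differences of two gradients of the same sample (Appendix A.3).

When the fit is exact, no sample has to be evaluated twice.

**Theorem 2.** Let Assumptions 1–2 hold and let $\nabla f$ be available exactly. Suppose that for each $m\in\mathcal M$ we have $\nabla g(m;\zeta)=\nabla g(m)$ almost surely. Then an $\epsilon$-stationary point can be found with $O(\Delta\epsilon^{-2}\log^2(\Delta/\epsilon))$ gradient calls, each lower-level call using a fresh sample.

The hypothesis holds whenever the sampled losses are nonnegative and $G\equiv0$.

## 4 Matching Lower Bound

### 4.1 Method

We allow a stronger oracle than Algorithm 1 uses. At each call, an adaptive randomized algorithm chooses a point and a sample, either new or previously used. It receives the value and all derivatives of that sample at that point.

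We build on the zero-chains of [1, 4]. In [1] the noise is large, rare and concentrated on one coordinate. That gives neither uniformly smooth samples nor a dependence on the dimension. We instead hide each direction behind many weakly biased signs. Such noise has a large gradient but a small value at every fixed point. A related "dense weak hiding" chain is used for finite sums in [23], where it is credited to Peng et al.

To obtain the sharp power of the dimension, all stages of our chain share one space for their noisy directions. Finding one direction unlocks a small, separate block of variables, which records the progress and frees the shared space for the next stage.

### 4.2 Complexity Results

**Theorem 3.** There are absolute constants $C,c>0$ for which the following holds with $\mu=1/2$ and $L=C$. Let $\epsilon\le c$, define $\nu$ by (2) with $D=d$, and suppose
$$d\ge\frac{C\Lambda}{\epsilon(\nu+\epsilon)}.$$
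For every algorithm making at most $c(\epsilon^{-2}+\nu\epsilon^{-3})$ lower-level calls, there is an instance satisfying Assumptions 1–3 with $\Delta\le2$ on which its output is not $\epsilon$-stationary.

The instance has $p=1$, a known deterministic $f$, and nonnegative samples that are strongly convex in $y$. It satisfies $G\le\sigma^2/2$.

The same bound holds for upper-level calls, with $\sigma_f$ in place of $\nu$, on an instance with $g=y^2/2$.

**Corollary 1.** Consider problems satisfying Assumptions 1–2 with the constants of Theorem 3, with deterministic $f$, $\Delta\le2$, nonnegative sampled lower-level losses, and $\sup_xG(x)\le\varrho\le1/(2L)$. For a dimension bound $D\ge C\epsilon^{-2}\Lambda$, the optimal worst-case number of lower-level calls is
$$\tilde\Theta\big(\epsilon^{-2}+\min\{1,(D\varrho)^{1/4}\}\,\epsilon^{-3}\big).$$

*Proof.* A nonnegative $L$-smooth function satisfies $\|\nabla g(z;\zeta)\|^2\le2Lg(z;\zeta)$. Apply Theorem 1 with $\sigma^2=2L\varrho$ and Theorem 3 with $\sigma^2=\varrho$, taking $\sigma_\infty=\infty$ in both. ∎

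**Remark 2.** Up to logarithms, the deterministic rate is attainable in this class exactly when $\varrho\lesssim\epsilon^4/D$. There is no gain over $\epsilon^{-3}$ once $\varrho\gtrsim1/D$. Hence no positive bound on the average training loss gives a dimension-free improvement. A bound on every sample does: it gives the rate $\epsilon^{-2}+\min\{1,\sqrt{\sigma_\infty}\}\,\epsilon^{-3}$, which is also optimal.

## 5 Conclusions

We determined, up to logarithms, how the oracle complexity of stochastic PL bilevel optimization depends on the noise at the lower-level minimizers. The answer ranges from $\epsilon^{-2}$ to $\epsilon^{-3}$ and is governed by the fourth root of dimension times training loss.

We did not optimize the dependence on $L/\mu$. The lower bound concerns high upper-level dimension, and the algorithm needs an upper bound on $\nu$. When minimizers are not unique, our guarantee is KKT stationarity for (1). It does not include a global search over $S(x)$.

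## A Appendix

We use three known facts.

* **(F1)** A smooth $\mu$-PL function $\psi$ with solution set $S\neq\emptyset$ satisfies $\|\nabla\psi\|\ge\mu\operatorname{dist}(\cdot,S)$ and $\psi-\min\psi\ge\frac\mu2\operatorname{dist}(\cdot,S)^2$ [14].
* **(F2)** If $e$ is uniform on $\{\pm n^{-1/2}\}^n$, then $\Pr(\langle e,q\rangle\ge t)\le\exp(-nt^2/(2\|q\|^2))$ for fixed $q$ and $t>0$ [10].
* **(F3)** A matrix whose $N$ columns are independent copies of $e$ has norm at most $2$ with probability at least $0.9$, provided $n\ge CN$ [19, Theorem 4.6.1].

### A.1 Proofs of the Useful Lemmas

**Proof of Lemma 1.** These facts are essentially known [5, 17]; we include the argument. Part 1 follows from (F1) and smoothness.

For part 2, write $m=(x,\bar y)$ and note that $H\succeq0$. Along a unit eigenvector with eigenvalue $h>0$, the PL inequality reads $h^2t^2\ge\mu ht^2+o(t^2)$. Hence $h\ge\mu$.

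For $a\in\mathbb R^d$, part 1 gives $y_t\in S(x+ta)$ with $\|y_t-\bar y\|\le L\|ta\|/\mu$. Then $0=tJa+H(y_t-\bar y)+O(t^2\|a\|^2)$, so $Ja\in\operatorname{range}H$. Together with $AA^\top\succeq H^2$, this proves the claims about $A$.

For a unit vector $u\in\ker H$ we have $g_y(x,\bar y+tu)=O(t^2)$. So $S(x)$ contains a point $\bar y+tu+O(t^2)$. Since $\bar y$ is nearest to $y$, it follows that $\langle y-\bar y,u\rangle=0$.

For part 3, observe that $P_mR=\mathcal G$ and $R_y\in\ker H$. The vector $s=(R_x,\,R_y-H^+JR_x)$ lies in $\ker A$. Therefore
$$\|R\|^2=\langle R,s\rangle=\langle\mathcal G,s\rangle\le(1+L/\mu)\|\mathcal G\|\|R\|.\qquad∎$$

**Proof of Lemma 2.** Write $A=A(m)$, $\mathcal T=\ker A$ and $r_0=\mu/(8L)$.

*A chart of $\mathcal M$.* For $t\in\mathcal T$ with $\|t\|\le r_0$, consider the map
$$n\mapsto n-A^+g_y(m+t+n)=-A^+\big(g_y(m+t+n)-A(t+n)\big)$$
on the ball of radius $r_0$ in $\mathcal T^\perp$. Its value has norm at most $L\|t+n\|^2/(2\mu)$. Its derivative in $(t,n)$ has norm at most $L\|t+n\|/\mu\le1/4$. So it is a contraction of that ball, and it also preserves the ball of radius $\|t\|$. Its fixed point $n(t)$ is $C^1$, with
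$$\|n(t)\|\le\|t\|,\qquad\|\mathrm Dn(t)\|\le3L\|t\|/\mu.$$

We claim that $z=m+t+n(t)$ lies in $\mathcal M$. Let $\bar z$ be a nearest point of $\mathcal M$ to $z$. The segment $[z,\bar z]$ stays within $3r_0$ of $m$, so
$$\|g_y(z)-A(z-\bar z)\|\le3Lr_0\|z-\bar z\|\le\tfrac38\|g_y(z)\|.$$
The fixed-point equation says that $g_y(z)\perp\operatorname{range}A$. The left side is thus at least $\|g_y(z)\|$. Hence $g_y(z)=0$, as claimed.

*From values to derivatives.* Put $\psi_\zeta(t)=g_y(m+t+n(t);\zeta)$. Assumption 3 applies to its values. Its derivative satisfies
$$\mathrm D\psi_\zeta(0)=A_\zeta(m)|_{\mathcal T},\qquad\|\mathrm D\psi_\zeta(t)-\mathrm D\psi_\zeta(0)\|\le C\|t\|.$$
For a unit vector $u\in\mathcal T$ and $0<r\le r_0$, Taylor's formula gives
$$\|A_\zeta(m)u\|\le\big(\|\psi_\zeta(ru)\|+\|\psi_\zeta(0)\|\big)/r+Cr .$$
Consequently,
$$\big(\mathbb E\|A_\zeta(m)u\|^2\big)^{1/2}\le\frac{2\sigma}r+Cr,\qquad\|A_\zeta(m)P_m\|\le\frac{2\sigma_\infty}r+Cr.\tag{6}$$

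Now fix a unit vector $v$ and let $\psi=\langle v,\psi_\zeta\rangle$, so that $\nabla\psi(0)=P_mA_\zeta(m)^\top v$. Let $k=\dim\mathcal T\le D$, and let $\omega$ be uniform on the unit sphere of $\mathcal T$. By the divergence theorem, as in [9], the mean of $\nabla\psi$ over the ball of radius $r$ is $(k/r)\,\mathbb E_\omega[\psi(r\omega)\omega]$. The coordinates of $\sqrt k\,\omega$ are orthonormal in $L^2$, so Bessel's inequality yields
$$\|\nabla\psi(0)\|\le\frac{\sqrt k}r\big(\mathbb E_\omega\psi(r\omega)^2\big)^{1/2}+Cr.$$
Taking the $L^2$ norm over $\zeta$, we obtain
$$\big(\mathbb E\|P_mA_\zeta(m)^\top v\|^2\big)^{1/2}\le\frac{\sqrt D\,\sigma}r+Cr.\tag{7}$$

If $0<\nu<1$, take $r=r_0\nu$ in (6) and (7), and use $\sigma\le\nu^2=\min\{\sigma_\infty,\sqrt D\sigma\}$. If $\nu=0$, let $r\to0$. If $\nu=1$, use $\|A_\zeta\|\le L$. ∎

**Proof of Lemma 3.** The parameters satisfy $\tau L^2\le1/4$, $K\tau\lesssim\Lambda$ and $K\tau^2\lesssim1$. Put $B_j=A_{\zeta_j}^\top A_{\zeta_j'}$, $r_0=u$ and $r_j=(I-\tau B_j(z))r_{j-1}$.

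The mean of $I-\tau B_j$ is $I-\tau A^\top A$, which has norm at most one. So for any $r$ independent of $B_j$,
$$\mathbb E\|(I-\tau B_j)r\|^2\le(1+\tau^2L^4)\,\mathbb E\|r\|^2.$$
This proves part 1, and the same bound for every partial product.

For part 2, telescope the difference of the two products into $K$ terms. Each has one middle factor $\tau(B_j(z)-B_j(z'))$, of norm at most $2\tau L^2\|z-z'\|$, between independent partial products. Each term therefore has $L^2$ norm $O(\tau\|z-z'\|)$.

For part 3, let $z=m$. The bias is at most $(1-\tau\mu^2)^K\le\epsilon$. Split $r_j=t_j+n_j$ with $t_j=P_mr_j$. Since $P_mA^\top=0$, the sequence $t_j$ is a martingale. Apply the second bound of Lemma 2 conditionally on $v=A_{\zeta_j'}r_{j-1}$. This gives
$$\mathbb E\|t_K-P_mu\|^2\lesssim K\tau^2\nu^2\lesssim\nu^2 .$$
The first bound of Lemma 2 gives $\mathbb E\|B_jr_{j-1}\|^2\le2L^4\,\mathbb E\|n_{j-1}\|^2+C\nu^2$. Hence
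$$\mathbb E\|n_j\|^2\le\big((1-\tau\mu^2)^2+2\tau^2L^4\big)\mathbb E\|n_{j-1}\|^2+C\tau^2\nu^2\le\big(1-\tfrac{\tau\mu^2}2\big)\mathbb E\|n_{j-1}\|^2+C\tau^2\nu^2 .$$
Thus $\mathbb E\|n_K\|^2\le\epsilon^2+C\nu^2$. ∎

### A.2 Convergence Analysis of RP-MSGBiO

**Proof of Lemma 4.** Write $m=m(z)$ and $\delta=\delta(z)$. We first show that for every $z$ and every $s=(s_x,s_y)$,
$$Q(z+s)\le Q(z)+L\delta\|s\|+C\|s\|^2.\tag{8}$$
By Lemma 1, $\mathcal M$ has a point with first coordinate $x+s_x$ within $C\|s\|$ of $m$. Since $g_y(m)=0$, smoothness gives $G(x+s_x)\ge G(x)+\langle\nabla g(m),s\rangle-C\|s\|^2$. Subtracting this from $g(z+s)\le g(z)+\langle\nabla g(z),s\rangle+\frac L2\|s\|^2$ proves (8).

The point $z^+=z-(0,\lambda g_y(z))$ satisfies $Q(z^+)\le(1-\lambda\mu)Q(z)$, by smoothness and the PL inequality. Apply (8) at $z^+$ with $s=-\gamma w-(0,\lambda e)$. Lemma 1 and Young's inequality give (4).

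For (5), now let $s=z'-z$ and $m'=m(z')$. By Lemma 1, both $\delta(z')$ and $\|m'-m\|$ are $O(\delta+\|s\|)$. Since $g_y$ vanishes at $m$ and $m'$, we have $\|A(m)(m'-m)\|\le\frac L2\|m'-m\|^2$. Therefore
$$f(m')-f(m)\le\langle R,m'-m\rangle+C\|m'-m\|^2 .$$
Decompose $m'-m=s+(z-m)-(z'-m')$. Since $R_y\in\ker H(m)$, we have three estimates.

* $\langle R,z-m\rangle=0$, by Lemma 1.
* $z'-m'=(0,H(m')q)$ with $\|q\|\le\delta(z')/\mu$. Hence $\langle R,z'-m'\rangle=\langle R_y,(H(m')-H(m))q\rangle=O(\delta^2+\|s\|^2)$.
* $g_y(z)=H(m)(y-\bar y)+O(\delta^2)$. Hence $\langle R_y,g_y(z)\rangle=O(\delta^2)$.

Also $\langle R,\mathcal G\rangle=\|\mathcal G\|^2$, $\|R\|\lesssim\|\mathcal G\|$ and $\|s\|^2\lesssim\gamma^2\|w\|^2+\delta^2+\|e\|^2$. Combining these facts,
$$f(m')-f(m)\le-\gamma\|\mathcal G\|^2+C\gamma\|\mathcal G\|\|w-\mathcal G\|-\lambda\langle R_y,e\rangle+C\big(\delta^2+\gamma^2\|w\|^2+\|e\|^2\big).$$
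Add $C_1$ times (4), with $C_1$ so large that the total coefficient of $\delta^2$ is at most $-1$. Young's inequality and a small $\gamma_0$ give (5). ∎

**Proof of Theorem 1.** For a nonnegative sequence, write $[a_t]=\frac1T\sum_{t=1}^T\mathbb Ea_t$. With $\mathcal G_t=\mathcal G(m(z_t))$ and $\delta_t=\delta(z_t)$, put
$$X=[\|\mathcal G_t\|^2],\qquad Y=[\delta_t^2],\qquad Z=[\|z_{t+1}-z_t\|^2],\qquad W=[\|w_t-\mathcal G_t\|^2].$$
These are finite by induction on $t$.

*Estimation errors.* Consider any of lines 2–4, with weight $\alpha$ and batch size $b$. Let $V_t$ be the expected conditional variance of one sampled term at time $t$. Let $U_t$ be the mean squared difference of that term between the states at times $t$ and $t-1$. The error $e_t$ of the estimator, relative to the conditional mean of the sampled term, is $(1-\alpha)e_{t-1}$ plus an average of $b$ centered, conditionally independent terms. Hence
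$$\mathbb E\|e_t\|^2\le(1-\alpha)\,\mathbb E\|e_{t-1}\|^2+\tfrac2b(\alpha^2V_t+U_t).$$
Summing, and using $\alpha b\ge\gamma^{-2}$, gives
$$[\|e_t\|^2]\le\frac{\gamma^2}T\Big(V_1+2\sum_{t=2}^T(\alpha^2V_t+U_t)\Big).\tag{9}$$
Denote the left side for the three estimators by $E_u$, $E_v$ and $E_w$.

For $v_t$, we have $V_t\lesssim\sigma^2+\mathbb E\delta_t^2$ and $U_t\lesssim\mathbb E\|z_t-z_{t-1}\|^2$. Also $\alpha\sigma\le\alpha\nu\le\epsilon$ and $V_1/T\lesssim\Delta/T\le\epsilon^2$. The same bounds hold for $u_t$, with $\beta,\sigma_f$ in place of $\alpha,\sigma$. Thus
$$E_u+E_v\lesssim\gamma^2(\epsilon^2+Y+Z).\tag{10}$$

For $w_t$, condition also on $\bar u_t$, which is independent of $\hat P_t$ and has norm at most $L$. Lemma 3 gives $V_1\lesssim1$ and
$$V_t\lesssim\nu^2+\epsilon^2+\Lambda^2\mathbb E\delta_t^2,\qquad U_t\lesssim\Lambda^2\mathbb E\|z_t-z_{t-1}\|^2+\mathbb E\|u_t-u_{t-1}\|^2 .$$
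The average of the last term is $O(E_u+Z)$. So (9) yields $E_w\lesssim\gamma^2\Lambda^2(\epsilon^2+Y+Z)$.

By Lemma 3 again, the conditional mean of $\hat P_t(z_t)\bar u_t$ is within $C(\epsilon+\Lambda\delta_t)+\|u_t-\nabla f(z_t)\|$ of $\mathcal G_t$. Since $\gamma\Lambda\le\gamma_0\le1$, we conclude that
$$W\lesssim\epsilon^2+\Lambda^2(Y+Z).\tag{11}$$

*Step lengths.* Line 5 gives $Z\lesssim\gamma^2X+\gamma^2W+Y+E_v$. Insert (10) and (11). For small $\gamma_0$ the multiple of $Z$ on the right can be absorbed, leaving
$$Z\lesssim\gamma^2X+Y+\gamma^2\epsilon^2.\tag{12}$$

*Descent.* In (5), bound $\lambda|\langle R_y,e\rangle|\le\frac\gamma4\|\mathcal G\|^2+C\|e\|^2/\gamma$, and sum over $t$. By (10)–(12) and $\gamma\Lambda^2=\gamma_0$,
$$\frac\gamma2X+Y\le C\Big(\frac\Delta T+\gamma W+\frac{E_v}\gamma\Big)\le C\gamma\epsilon^2+C\gamma_0(Y+\gamma^2X).$$
For small $\gamma_0$, this gives $X+Y\lesssim\epsilon^2$. The output is therefore $O(\epsilon)$-stationary. The algorithm makes $O(TbK)$ lower-level calls and $O(Tb_f)$ upper-level calls, which are the stated bounds. ∎

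### A.3 Convergence Analysis with Gradients Only

**Finite differences.** As in Hessian-free bilevel methods [20], replace the products $A_\zeta(z)r$ and $A_\zeta(z)^\top v$ by
$$\frac{g_y(z+\iota r;\zeta)-g_y(z;\zeta)}\iota,\qquad\frac{\nabla g(z+\iota(0,v);\zeta)-\nabla g(z;\zeta)}\iota.\tag{13}$$
The errors are at most $L\iota\|r\|^2$ and $L\iota\|v\|^2$.

Suppose more generally that each product with a vector $r$ has error at most $C\iota(1+\|r\|^2)$. For $\|u\|\le L$, all exact partial products in (3), applied to $u$, have norm at most
$$M=(1+L)(1+\tau L^2)^K=\epsilon^{-O(1)}.$$
Take $\iota\le1/M$. While the accumulated error is at most one, each factor adds at most $C\iota M^2$ to it and multiplies it by at most $1+\tau L^2$. The final error is thus at most $CK\iota M^3$. We fix $\iota=\epsilon^{O(1)}$ so that this is at most $\epsilon^2$.

In Algorithm 1, the computed $w_t$ then differs by at most $2\epsilon^2/\alpha\le2\epsilon$ from the exact recursion along the same iterates. So (11) is unchanged, which proves the last claim of Remark 1.

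**Proof of Theorem 2.** Here $\sigma=\nu=0$. In (13), evaluate each subtracted gradient on a fresh sample. Sampled gradients agree almost surely at $m(z)$, so this adds an error of at most $2L\delta(z)/\iota$. Let $\tilde P(z)$ be the resulting procedure. By the preceding argument, if $\delta(z)\le\iota^2$, then $\tilde P(z)\nabla f(z)$ is within $\epsilon^2$ of $\hat P(z)\nabla f(z)$.

In each step below, $v$ is the average of $b_0$ fresh gradients $g_y(z;\zeta)$, where $b_0$ is a large constant. Repeat the following round $\lceil\Delta/\epsilon^2\rceil$ times.

1. Take $K'$ steps $z\leftarrow z-(0,\lambda v)$, and record the resulting point.
2. Set $w=\Pi_L[\tilde P(z)\nabla f(z)]$ and take one step $z\leftarrow z-\gamma_0w-(0,\lambda v)$.

In every step, $e=v-g_y(z)$ has conditional mean zero and conditional second moment at most $L^2\delta(z)^2/b_0$. By (4), each step of type 1 multiplies $\mathbb EQ$ by at most $1-\lambda\mu/4$. A step of type 2 does the same and adds $O(1)$. So $\mathbb EQ\lesssim\Delta$ throughout.

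With $K'=O(\log(\Delta/\epsilon))$, every recorded point has $\mathbb E\delta^2\le\iota^4\epsilon^2$, and hence $\Pr(\delta>\iota^2)\le\epsilon^2$. On that exceptional event, $\|w-\mathcal G\|\le2L$. Lemma 3 now gives $\mathbb E\|w-\mathcal G\|^2\lesssim\epsilon^2$.

In (5), the last term has mean zero, and $C\|e\|^2$ is absorbed in expectation by $\delta^2$. So steps of type 1 do not increase $\mathbb E\Phi$. A step of type 2 changes it by at most $-\frac34\gamma_0\mathbb E\|\mathcal G\|^2+C\epsilon^2$. Summing shows that a uniformly chosen recorded point is $O(\epsilon)$-stationary. Each round costs $O(K+K')$ calls. Rescaling $\epsilon$ by a constant completes the proof. ∎

### A.4 Proof of the Lower Bound

In this subsection all constants are absolute.

#### The chain

Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Like every nonnegative function with bounded second derivative, it satisfies $(\chi')^2\le C\chi$.

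Let $\kappa$ be smooth and odd, equal to the identity on $[-1,1]$ and constant on $[3,\infty)$, with $0\le\kappa'\le1$, $|\kappa|\le2$ and $|\kappa''|\le2$. Define the radial clipping $\kappa_r(v)=r\kappa(\|v\|/r)\,v/\|v\|$. It is $1$-Lipschitz, has norm at most $2r$, and is the identity on the ball of radius $r$. Its second derivative is bounded independently of the dimension.

The variable is $x=(q,a_1,\dots,a_N)$, with $q\in\mathbb R^n$ and $a_j\in\mathbb R^{n'}$. Draw hidden unit vectors $e_j\in\{\pm n^{-1/2}\}^n$ and $b_j\in\{\pm n'^{-1/2}\}^{n'}$ independently and uniformly. Call the draw *regular* if the matrix $[e_1,\dots,e_N]$ has norm at most $2$. Put
$$\tilde q=\kappa_2(q),\qquad s_j=\langle b_j,\kappa_r(a_j)\rangle,\qquad\Sigma_j=\sum_{i\ge j}\chi(s_i-2).$$
Let $W_0=0$, $W_j=1-\chi(\Sigma_j)$ and $\omega_j=W_j-W_{j-1}$. These weights are nonnegative and sum to at most one. Define
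$$h(x)=\sum_{j=1}^N\omega_j\langle e_j,\tilde q\rangle+15c_0\sum_{j=1}^N\chi\big(4\langle e_j,\tilde q\rangle-1\big)\arctan s_j+\sum_{j=1}^NB(s_j),\tag{14}$$
$$U(x)=\tfrac12\|q\|^2+\tfrac{c_0}2\|a\|^2-h(x).$$
Here $B$ is smooth and nondecreasing, zero on $(-\infty,1]$ and constant on $[4,\infty)$. We fix $c_0$, $B$ and $r$ below.

Given $\theta\in(0,1]$, a sample $\zeta=(\zeta_1,\dots,\zeta_N)$ consists of vectors $\zeta_j\in\{\pm1\}^n$ with independent entries and $\mathbb E\zeta_j=\theta\sqrt n\,e_j$. Obtain $h_\zeta$ by replacing $e_j$ with $\zeta_j/(\theta\sqrt n)$ in the first sum of (14) only. Then $\mathbb Eh_\zeta=h$, and $h_\zeta=h$ if $\theta=1$.

**Lemma 5.** For a regular draw, and for all $x$ and $\zeta$,
$$|h|\le CN,\qquad\|\nabla h\|\le C\sqrt N,\qquad\operatorname{Var}h_\zeta(x)\le\frac{16}{\theta^2n},$$
$$|h_\zeta-h|+\|\nabla h_\zeta-\nabla h\|+\|\nabla^2h_\zeta\|\le C/\theta .$$

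*Proof.* We first show that, as functions of $s$,
$$\sum_j|\mathrm D\omega_j[v]|\le C\|v\|,\qquad\sum_j|\mathrm D^2\omega_j[v,v]|\le C\|v\|^2.\tag{15}$$
These sums are the total variations in $j$ of the sequences
$$\chi'(\Sigma_j)\,\mathrm D\Sigma_j[v]\qquad\text{and}\qquad\chi''(\Sigma_j)(\mathrm D\Sigma_j[v])^2+\chi'(\Sigma_j)\,\mathrm D^2\Sigma_j[v,v],$$
each started from zero. Both vanish unless $\Sigma_j<1$, which holds on a final interval $j\ge j_0$.

On that interval we bound the supremum and the total variation of each factor. For $\chi'(\Sigma_j)$ and $\chi''(\Sigma_j)$ they are $O(1)$, since $\Sigma_j$ is monotone. For $\mathrm D^2\Sigma_j[v,v]$ they are $O(\|v\|^2)$. For $\mathrm D\Sigma_j[v]$ they are at most
$$\sum_{i\ge j_0}\chi'(s_i-2)|v_i|\le C\,\Sigma_{j_0}^{1/2}\|v\|\le C\|v\|.$$
This proves (15).

By (15) and $\|\tilde q\|\le4$, the first sum in (14) and its first two derivatives in $(\tilde q,s)$ are $O(1)$. In $h_\zeta$ they are $O(1/\theta)$. By regularity, at most $1024$ indices have $\langle e_j,\tilde q\rangle\ge1/4$. So the second sum and its first two derivatives are $O(c_0)$. The third sum is separable, with bounded terms and derivatives.

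The clippings act on separate blocks, and each block of the gradient is $O(1/\theta)$. Composing with them therefore preserves the Hessian bound. Finally, independence of the signs gives $\operatorname{Var}h_\zeta\le\sum_j\omega_j^2\|\tilde q\|^2/(\theta^2n)$. ∎

We now fix the constants, in this order.

* Choose $c_0\le1/4$ so that the $\tilde q$-gradient of the second term of (14) has norm at most $1/4$.
* Using (15), choose $B$ so steep on $[2,3]$ that $\partial h/\partial s_i\ge2$ whenever $s_i\in[2,3]$.
* Choose $r$ so that $c_0r\ge1+|\partial h/\partial s_i|$ for all $i$, all points and all regular draws.

**Lemma 6.** For a regular draw, $s_N<1$ implies $\|\nabla U(x)\|\ge c_0$.

*Proof.* Suppose $\|\nabla U(x)\|<c_0$. Since $\|\nabla_qh\|\le5/4$, we have $\|q\|<2$. The choice of $r$ gives $\|a_i\|<r$ for all $i$. So no clipping is active, and
$$\langle b_i,\nabla_{a_i}U\rangle=c_0s_i-\partial h/\partial s_i .$$
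This is less than $-1$ when $s_i\in[2,3]$. Hence no $s_i$ lies in $[2,3]$, and the weights $\omega_i$ are locally constant.

Let $j-1$ be the last index with $s_{j-1}>3$, or let $j=1$ if there is none. Then $j\le N$, $s_j<2$ and $\omega_j=1$. The bound on $\nabla_qU$ gives $\|q-e_j\|\le1/2$, so $\chi(4\langle e_j,q\rangle-1)=1$. Therefore
$$\langle b_j,\nabla_{a_j}U\rangle\le c_0s_j-\frac{15c_0}{1+s_j^2}\le-c_0,$$
as one checks separately for $s_j\le-1$ and for $-1<s_j<2$. This is a contradiction. ∎

**Lemma 7.** Let $k=1+\lfloor1/(1024\,\theta^2)\rfloor$ and $n,n'\ge C\log(2Nk)$. Suppose an algorithm makes fewer than $Nk$ calls to the functions $h_\zeta$. Then its output has $s_N<1$ with probability at least $0.9$, over the hidden vectors, the samples and its own randomness.

*Proof.* Count the output as one more query, and divide the queries into $N$ consecutive blocks of length $k$. A query *exposes* $i$ if $\langle e_i,\tilde q\rangle\ge1/4$ or $s_i\ge1$. A *violation* is a query in some block $j$ that exposes an index $i\ge j$. It suffices to show that a violation has probability at most $0.1$.

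Consider a modified oracle. In block $j$, it sets $s_i=0$ for all $i\ge j$ in the formula for $h_\zeta$. Then $\omega_i=0$ for $i>j$, and the terms with $i\ge j$ vanish from the last two sums of (14). Its answers thus depend only on $(e_i,b_i)_{i<j}$ and $(\zeta_i)_{i\le j}$. Near any query that is not a violation, the modified function equals $h_\zeta$. The two runs agree through the first violating query, so we may work with the modified run.

Fix a query in block $j$. Condition on the algorithm's randomness, and on all hidden vectors and sample components with index less than $j$. The query is then a function of at most $k-1$ vectors $\zeta_j$, one from each distinct sample evaluated earlier in this block. Earlier blocks reveal nothing about these components. So, given $e_j$, they are independent draws, even if the samples have been used before.

The query is independent of $b_i$ for $i\ge j$ and of $e_i$ for $i>j$. By (F2), the corresponding exposure events have probabilities at most $e^{-n'/(8r^2)}$ and $e^{-n/512}$.

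It remains to treat $e_j$. If the $k-1$ vectors were replaced by unbiased signs, the event $\langle e_j,\tilde q\rangle\ge1/4$ would have probability at most $e^{-n/512}$. The likelihood ratio of the true law to this one has second moment
$$(1+\theta^2)^{n(k-1)}\le e^{n/1024}.$$
By Cauchy–Schwarz, the true probability is at most $e^{-n/2048}$. A union bound over at most $2N^2k$ events completes the proof. ∎

#### Proof of Theorem 3

*Scaling.* For small constants $c_1,c_2>0$, set
$$\epsilon'=3\epsilon/c_0,\qquad\ell=\max\{\epsilon',c_2\nu\},\qquad\theta=\epsilon'/\ell,\qquad N=\lfloor c_1/(\epsilon'\ell)\rfloor.$$
Take $n'=\lceil C'\Lambda\rceil$ with $C'$ large, and $n=d-Nn'$. The hypothesis on $d$ ensures that $n\ge d/2$, and that (F3) and Lemma 7 apply.

Put $\varphi_\zeta(x)=\epsilon'\ell\,h_\zeta(x/\ell)$ and $\varphi=\mathbb E\varphi_\zeta$. Suppose the draw is regular. For small $c_1$, $c_2$ and $\epsilon$, Lemma 5 gives
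$$|\varphi_\zeta|\le\tfrac14,\qquad\|\nabla\varphi_\zeta\|\le1,\qquad\|\nabla^2\varphi_\zeta\|\le C,\qquad\|\nabla\varphi\|^2\le\tfrac12c_0\theta,$$
$$|\varphi_\zeta-\varphi|\le C\ell^2,\qquad\operatorname{Var}\varphi_\zeta\le C\ell^4/d,\qquad\|\nabla\varphi_\zeta-\nabla\varphi\|\le C\ell.\tag{16}$$

*The instance.* Let $V(x)=\frac\theta2(\|q\|^2+c_0\|a\|^2)$. Let $\bar V=V$ where $V\le1$, and $\bar V=2\sqrt V-1$ elsewhere. Since $2c_0\theta V\le\|\nabla V\|^2\le2\theta V$, the gradient of $\bar V$ is bounded and Lipschitz. Define
$$f(x,y)=\bar V(x)-y,\qquad g(x,y;\zeta)=\tfrac12y^2-\kappa(y)\varphi_\zeta(x)+\tfrac12\varphi_\zeta(x)^2 .$$
The function $f$ does not depend on the hidden vectors. A call to $g(\cdot\,;\zeta)$ can be answered with one call to $h_\zeta$.

Each sample is nonnegative, because $|\kappa(y)|\le|y|$. It is $\frac12$-strongly convex in $y$, because $|\kappa''\varphi_\zeta|\le\frac12$. The bounds on $\varphi_\zeta$ give Assumption 2 with an absolute constant $L$.

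The minimizer is $y^*(x)=\varphi(x)$. There $g_y(\cdot\,;\zeta)=\varphi-\varphi_\zeta$, and $G=\frac12\operatorname{Var}\varphi_\zeta$. If $\ell=\epsilon'$, then $\theta=1$ and there is no noise. Otherwise $\ell=c_2\nu$, and (2) and (16) give Assumption 3 and $G\le\sigma^2/2$. The point $z_1=0$ lies in $\mathcal M$ and has $\Delta\le2$.

*Large gradients.* The hyper-objective is $F=\bar V-\varphi$. Suppose that $s_N<1$ at $x/\ell$. If $V(x)\le1$, Lemma 6 gives
$$\|\nabla F(x)\|=\epsilon'\|\nabla U(x/\ell)\|\ge3\epsilon.$$
If $V(x)>1$, then $\|\nabla\bar V\|^2\ge2c_0\theta$, so $\|\nabla F\|\ge\sqrt{c_0\theta/2}\ge c_0\epsilon'=3\epsilon$. Since $\|\nabla\varphi\|\le1$, in both cases $\|\mathcal G\|\ge\|\nabla F\|/\sqrt2\ge2\epsilon$.

Now let the algorithm make fewer than $Nk$ calls. By (F3) and Lemma 7, with probability at least $0.8$ the draw is regular and the output has $\|\mathcal G\|\ge2\epsilon$. Hence some fixed regular draw has $\mathbb E\|\mathcal G\|\ge1.6\,\epsilon$. Finally,
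$$Nk\gtrsim\frac1{\epsilon'\ell}\cdot\frac{\ell^2}{\epsilon'^2}\gtrsim\epsilon^{-2}+\nu\epsilon^{-3}.$$

For upper-level calls, take $\ell=\max\{\epsilon',c_2\sigma_f\}$, $f(x,y;\xi)=\bar V(x)-\varphi_\xi(x)$ and $g=y^2/2$. Either there is no noise, or the last bound in (16) gives Assumption 3. The rest of the argument is unchanged. ∎
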